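# Ensemble control of systems on closed manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth controllable systems on closed manifolds, with arbitrary drift and an arbitrary control set. In dimension at least two we prove that any $k$ distinct points can be steered to any other $k$ distinct points by one common control if and only if the $k$-point system is accessible. The Lie algebra rank condition for the $k$-point system is therefore sufficient, and a generic control-affine system (with at least two control values) which controls one point controls every finite ensemble. Likewise, finitely many controllable systems on closed manifolds are controllable by a common input if and only if their product is accessible.

## Introduction and Statement of Results

A control system on a manifold $M$ is given by an equation
$$\dot q(t)=X_{u(t)}(q(t)),\qquad (\Sigma)\tag{1}$$
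where $X_u$, $u\in U$, are $C^\infty$ vector fields, $U$ is any set, and the **control** $u(t)$ is piecewise constant. The positive orbit $\mathcal O^+(q)$ consists of the points reachable from $q$. The negative orbit $\mathcal O^-(q)$ consists of the points from which $q$ is reachable. The system is **controllable** if $\mathcal O^+(q)=M$ for all $q$, and **accessible** if all the sets $\mathcal O^+(q)$ and $\mathcal O^-(q)$ have interior points. It satisfies the **LARC** (Lie algebra rank condition) if the fields $X_u$ and their iterated brackets span every tangent space. The LARC implies accessibility, and for analytic systems the two are equivalent, see [J].

One control may have to serve several states at once. Systems $\Sigma_1,\dots,\Sigma_m$ on manifolds $M_1,\dots,M_m$ with the same control set have the **product**
$$\dot q_i=X^i_{u(t)}(q_i),\quad i=1,\dots,m,\qquad(\Sigma_1\times\dots\times\Sigma_m).\tag{2}$$
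A single system acts on the manifold $M^{(k)}$ of **configurations**, i.e., ordered $k$-tuples of distinct points of $M$:
$$\dot q_i=X_{u(t)}(q_i),\quad i=1,\dots,k,\qquad(\Sigma^{(k)}).\tag{3}$$
When are (2) and (3) controllable? Clearly the individual systems must be controllable, and the joint system must be accessible. Accessibility alone is usually far from enough, since a system which cannot reverse its motions may have a trapping region.

Even for one point, excluding such regions takes work. Choque and Marenitch [CM] do it for the direction $q=x/\|x\|\in S^2$ of a bilinear system in $\mathbb R^3$. They give incidence conditions on eigenvectors which lead from the sinks of a field back to its sources, and then apply the closed orbit criterion of [M]. For bilinear systems, control of one direction has strong consequences. By a theorem of San Martin and Tonelli [ST], a semigroup with interior points in $SL(n,\mathbb R)$ which is transitive on directions is the whole group. This theorem rests on the structure of semisimple Lie groups, and says nothing about a nonlinear perturbation of the system.

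The general nonlinear criteria for (2) and (3) known to us assume some reversibility. For systems without drift and with symmetric controls, the LARC suffices by the Rashevsky–Chow theorem. Agrachev, Baryshnikov and Sarychev [ABS] and Agrachev and Sarychev [AS] proved that it holds generically for (2) and (3), respectively. A drift is allowed when it is conservative or recurrent, see [L], [B], [KS] and, for ensembles, [AK]. San Martin and Crouch [SC] showed that controllability lifts to an accessible system on a principal bundle with compact structure group.

The goal of this paper is to show that on **closed** manifolds (compact, connected, without boundary) no assumption of this kind is needed: the two obvious necessary conditions are sufficient.

- A product of controllable systems on closed manifolds is controllable if and only if it is accessible (Theorem A).
- If $\Sigma$ is controllable on a closed manifold of dimension at least two, then $\Sigma^{(k)}$ is controllable if and only if it is accessible (Theorem B).
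- For a generic control-affine system on such a manifold, with at least two control values, controllability of one point implies controllability of $k$ points for all $k$ (Theorem C).

Thus the global part of the problem has to be solved only once, for a single point. What remains is accessibility, which can be verified by computing brackets. The theorems give no bound on the time or on the number of switchings. Examples in Section 6 show that compactness cannot be dropped, and that tangent directions cannot be added to the ensemble.

We choose the controls at random, and replace the sinks and sources of [CM] by stationary measures of the forward and backward random motions. Pairing these two measures excludes trapping regions in a product. Theorem B needs more, because $M^{(k)}$ is not compact and randomly driven points may merge. We keep $j$ points fixed, and adjust the probabilities so that the logarithms of the Jacobians at these points have mean zero. Unless the system comes from a finite-dimensional Lie group, the fixed points then repel in both directions of time, and the pairing applies to two further points. The same measures allow us to adjust one more Jacobian, which closes the induction.

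Several of the tools are borrowed. Forward and backward stationary measures are paired in boundary theory, see [Ka], and a stationary weight of subsets is used in Friedman's work on road coloring [Fr]. The passage from positive Lyapunov exponents to repulsion follows [BS] and [EM]. The theorems we quote are stated where they are used.

## 1. Control systems on closed manifolds

Let $P^t_u$ be the flow of $X_u$. The chronological products
$$P^{t_r}_{u_r}\circ\dots\circ P^{t_1}_{u_1},\qquad t_i\ge0,\tag{4}$$
form a semigroup $S$ containing the identity. Allowing all real $t_i$, we get a group $G$. The reversed system $-\Sigma$ has the semigroup $S^{-1}$ and the same group. Controllability of $\Sigma^{(k)}$ means that $S$ is transitive on $M^{(k)}$. We put
$$\mathfrak g=\operatorname{span}\{g_*X_u : g\in G,\ u\in U\}.$$

We use two theorems of Sussmann.

*The orbit theorem* [S1]. The orbits of $G$ are immersed submanifolds, and their tangent spaces consist of the values of the fields from $\mathfrak g$. This applies also to the induced actions on $M^{(k)}$ and on bundles associated with its tangent spaces. In particular, if $G$ is transitive on $M^{(k)}$, then the fields from $\mathfrak g$ take arbitrary prescribed values at any $k$ distinct points.

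*Normal controllability* [S2, Theorem 4.3]. If a system is controllable, then for every point $q$ some product (4) with positive times takes $q$ to itself, and the endpoint, as a function of $(t_1,\dots,t_r)$, is a submersion there.

If a system on a connected manifold is accessible, then all $G$-orbits are open, so $G$ is transitive. Accessibility passes from a product to its subproducts and from $\Sigma^{(k)}$ to $\Sigma^{(j)}$, $j\le k$, because the projections are open and map orbits onto orbits. The manifolds $M^{(k)}$ are connected when $\dim M\ge2$.

Let $T$ be a semigroup of diffeomorphisms of a closed manifold. A **walk** on $T$ is a probability measure $\mu$ carried by a countable set of atoms which is $C^1$-dense in $T$. Its image under inversion is a walk $\check\mu$ on $T^{-1}$. A probability measure $\nu$ on a space where $T$ acts is **$\mu$-stationary** if
$$\nu=\sum_g\mu(g)\,g_*\nu .$$
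On a compact space, every weak limit of the Cesàro averages of $\mu^{*t}*\nu_0$ is stationary, for any initial measures $\nu_0$. The support of a stationary measure is mapped into itself by the atoms of $\mu$, hence by all of $T$. See [V, Chapter 5] for ergodic stationary measures.

## 2. Controllability conditions. Products

The following lemma takes the place of the closed orbit criterion.

**Lemma 1.** *Let $Y,Z$ be closed manifolds, $T$ a semigroup of diffeomorphisms of $Y\times Z$ acting separately on the two factors, and $\mu$ a walk on $T$. Suppose that $Y$ carries a $\mu$-stationary measure $\nu$, and $Z$ a $\check\mu$-stationary measure $w$, both with full support. If $\Omega\subset Y\times Z$ is open and $g\Omega\subset\Omega$ for all $g\in T$, then the closure $R$ of $\Omega$ is invariant under the group generated by $T$.*

*Proof.* Put $R_y=\{z:(y,z)\in R\}$ and $f(y)=w(R_y)$. Since $gR\subset R$, we have $gR_y\subset R_{gy}$. Stationarity of $w$ gives $f(y)=\sum_g\mu(g)\,w(gR_y)$. Stationarity of $\nu$ then gives
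$$\sum_g\mu(g)\int w(R_{gy}\setminus gR_y)\,d\nu(y)=\sum_g\mu(g)\int f(gy)\,d\nu(y)-\int f\,d\nu=0.\tag{5}$$

Suppose that $g^{-1}\Omega\not\subset R$ for some atom $g$. The open set $g^{-1}\Omega\setminus R$ then contains a nonempty open box $A\times B$. For $y\in A$ we have $gB\subset R_{gy}\setminus gR_y$. So the left side of (5) is at least $\mu(g)\nu(A)w(gB)>0$, a contradiction.

Hence $g^{-1}R\subset R$ for all atoms. Since $R$ is closed and the atoms are dense, this holds for all $g\in T$. The Lemma is proved.

**Theorem A.** *Let $\Sigma_1,\dots,\Sigma_m$ be controllable systems on closed manifolds, with the same control set. Their product is controllable if and only if it is accessible. In particular, it is controllable if it satisfies the LARC.*

*Proof.* Necessity is clear. For sufficiency it is enough, by induction, to take $m=2$. Choose a walk $\mu$ on the semigroup $S$ of the product system, a $\mu$-stationary measure on $M_1$, and a $\check\mu$-stationary measure on $M_2$. Both measures have full support, because $\Sigma_1$ and $-\Sigma_2$ are controllable.

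Let $p,q\in M_1\times M_2$. The interior of $\mathcal O^+(q)$ is nonempty and is mapped into itself by $S$. By Lemma 1 its closure is $G$-invariant, and so is the whole product. Therefore $\mathcal O^+(q)$ meets the interior of $\mathcal O^-(p)$, and $p$ is reachable from $q$. Theorem A is proved.

For example, the directions of finitely many bilinear systems can be controlled by one input exactly when each direction is controllable and the joint projected system satisfies the LARC.

## 3. Fixed configurations. Linear isotropy

From now on $M$ is a closed manifold of dimension $n\ge2$. For $x=(x_1,\dots,x_j)\in M^{(j)}$, let $S_x$ and $G_x$ consist of the elements of $S$ and $G$ which fix every $x_i$. Thus $S_x$ corresponds to the closed trajectories of $\Sigma^{(j)}$ through $x$. We allow $j=0$, when $S_x=S$ and $G_x=G$.

**Lemma 2.** *If $S$ is transitive on $M^{(j)}$, then $S_x$ generates the group $G_x$.*

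*Proof.* Let $H$ be the group generated by $S_x$. For every $z\in M^{(j)}$ choose $a_z,b_z\in S$ with $a_zx=z$ and $b_zz=x$, taking $b_x=\mathrm{id}$. For $s\in S$,
$$b_{sz}\,s\,b_z^{-1}=(b_{sz}\,s\,a_z)(b_za_z)^{-1}\in H .$$
Taking inverses and products, we get $b_{gz}\,g\,b_z^{-1}\in H$ for all $g\in G$ and all $z$. Now put $z=x$ and $g\in G_x$. The Lemma is proved.

The finite-dimensional case reduces to known results.

**Lemma 3.** *Suppose that $\Sigma$ is controllable, $G$ is transitive on $M^{(2)}$, and $\dim\mathfrak g<\infty$. Then $S=G$.*

*Proof.* The finite-dimensional space $\mathfrak g$ is invariant under the flows of the fields $g_*X_u$, so it is a Lie algebra. The subalgebra generated by the $X_u$ is $G$-invariant, hence equals $\mathfrak g$. By Palais' theorem [P], $G$ is a connected Lie group acting effectively on $M$, with Lie algebra $\mathfrak g$. Since the $X_u$ generate $\mathfrak g$, the semigroup $S$ has interior points in $G$, see [J].

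By a theorem of Tits, a connected Lie group acting effectively and 2-transitively on a closed manifold is simple with trivial center, and its point stabilizers are parabolic; see [K, Theorem A, Lemma 1.5, Proposition 3.2]. By [ST, Section 6], a subsemigroup with interior points of a connected simple Lie group $G$ with finite center equals $G$ if it is transitive on $G/P$ for a proper parabolic subgroup $P$. The Lemma is proved.

In the infinite-dimensional case we need information on the **linear isotropy group**
$$\Gamma=\{D_{x_1}g:\ g\in G_x\}\subset GL(T_{x_1}M).$$

**Lemma 4.** *Let $j\ge1$, let $G$ be transitive on $M^{(j+1)}$, and let $E\neq0$ be a subspace of $T_{x_1}M$.*

1. *If $E$ is $\Gamma$-invariant, there is a $\Gamma$-invariant filtration $0=E_0\subset E_1=E\subset\dots\subset E_r=T_{x_1}M$ in which $E_i/E_{i-1}$ is a quotient of the $\Gamma$-module $E^{\otimes i}$.*
2. *If a subgroup of finite index in $\Gamma$ preserves $E$ and a conformal class of inner products on $E$, then $\dim\mathfrak g<\infty$.*

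*Proof.* Let $\sigma$ denote $E$ in case 1, and $E$ with its conformal class in case 2. Regard $\sigma$ as a point over $x$ in the bundle over $M^{(j)}$ of all such objects attached to the first point of a configuration. Let $\mathcal Q$ be its $G$-orbit.

By the orbit theorem, $\mathcal Q\to M^{(j)}$ is a submersion. Its fibers are finite, so it is a local diffeomorphism. Hence a neighborhood of $\sigma$ in $\mathcal Q$ is the graph of a smooth local section, and the lifts of all fields from $\mathfrak g$ are tangent to this graph.

Restrict the section to the configurations $(y,x_2,\dots,x_j)$, with $y$ in a small ball $B$ around $x_1$. We get a distribution $\Delta$ on $B$ with $\Delta(x_1)=E$, carrying a conformal structure in case 2. These objects are preserved by the local flows of the fields from
$$\mathfrak h=\{Y\in\mathfrak g:\ Y(x_2)=\dots=Y(x_j)=0\}.$$
Since $G$ is transitive on $M^{(j+1)}$, the fields from $\mathfrak h$ take arbitrary values at any two distinct points of $B$. In particular their local flows act transitively on $B$. So the distributions
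$$\Delta_1=\Delta,\qquad \Delta_{i+1}=\Delta_i+[\Delta,\Delta_i]$$
have constant ranks, and stabilize at an integrable distribution $\Delta_r$ preserved by $\mathfrak h$. We take the least such $r$.

If $\Delta_r\ne TB$, then in a foliation chart the transversal components of each $Y\in\mathfrak h$ are constant along the plaques. The plaques have positive dimension, so the values at two points could not be arbitrary. Thus $\Delta_r=TB$. Put $E_i=\Delta_i(x_1)$. Iterated brackets define surjections $E^{\otimes i}\to E_i/E_{i-1}$.

In case 1 the fibers of $\mathcal Q$ are single points, so the section is global and $G$-invariant. Every $g\in G_x$ then preserves the germ of $\Delta$ at $x_1$, and the surjections are $\Gamma$-equivariant. This proves the first claim.

In case 2, the graded Lie algebras $\bigoplus\Delta_i(y)/\Delta_{i-1}(y)$, with the conformal class on the first layer, are isomorphic for all $y\in B$. Consider the graded derivations whose restriction to $E$ lies in $\mathfrak{co}(E)$. Let $\mathfrak k\subset\mathfrak{gl}(E)$ consist of those which vanish on all higher layers. Tanaka's theorem [T, Theorem 8.4, Theorem 11.1 and its corollaries] says that the infinitesimal automorphisms of such a structure form a finite-dimensional space if $\mathfrak k$ is of finite type, i.e., if one of its prolongations vanishes.

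If $r\ge2$, an element $c\,\mathrm{Id}+A$ with $A$ skew acts on $E_2/E_1$ with eigenvalues of real part $2c$. Hence $\mathfrak k\subset\mathfrak{so}(E)$, which is of finite type. If $r=1$ and $n\ge3$, then $\mathfrak k=\mathfrak{co}(n)$, which is also of finite type. In both cases the restrictions to $B$ of the fields from $\mathfrak h$ form a finite-dimensional space. The same is true for $\mathfrak g$, in which $\mathfrak h$ has finite codimension. Finitely many sets $gB$, $g\in G$, cover $M$, and $g_*\mathfrak g=\mathfrak g$. So $\dim\mathfrak g<\infty$.

There remains the case $r=1$, $n=2$. The conformal classes on $T_{x_1}M$ form a hyperbolic plane. The group $\Gamma$ has a finite orbit there, hence a fixed point. Take this fixed point as $\sigma$. The section is now global, and defines a conformal structure on the connected surface $M\setminus\{x_2,\dots,x_j\}$. The fields from $\mathfrak h$ are conformal and complete on this surface. By uniformization $\dim\mathfrak h\le6$, so again $\dim\mathfrak g<\infty$. The Lemma is proved.

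## 4. Balanced configurations. Lyapunov exponents and dynamics

Fix a Riemannian metric on $M$ of volume one. For a diffeomorphism $g$ put
$$\ell(g)=\log\max\big(\|Dg\|_\infty,\|Dg^{-1}\|_\infty\big),\qquad J(g,y)=\log|\det D_yg|.$$
The function $\ell$ is subadditive, $|J(g,y)|\le n\,\ell(g)$, and $J(g'g,y)=J(g',gy)+J(g,y)$. For $x\in M^{(j)}$ the map
$$J_x:S_x\to\mathbb R^j,\qquad J_x(g)=\big(J(g,x_1),\dots,J(g,x_j)\big)$$
is a homomorphism.

We call the configuration $x$ **balanced** if every linear functional which is nonnegative on $J_x(S_x)$ vanishes on $J_x(S_x)$. Equivalently, the convex cone generated by $J_x(S_x)$ is a linear subspace. The empty configuration is balanced. We call a walk $\mu$ on $S_x$ **balanced** if
$$\sum_g\mu(g)\,\ell(g)<\infty,\qquad \sum_g\mu(g)\,J_x(g)=0.\tag{6}$$

If $x$ is balanced, there is a balanced walk having any prescribed $h\in S_x$ as an atom. Indeed, start with a walk which has the atom $h$ and weights decaying fast enough for the first condition. Its mean vector lies in the span of $J_x(S_x)$, so it can be cancelled by adding finitely many atoms. Then normalize.

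Throughout this section we fix $j\geq 0$ and $x\in M^{(j)}$, put $W=M\setminus\{x_1,\dots,x_j\}$, and assume the following.

**EC1. The space $\mathfrak g$ is infinite-dimensional.**

**EC2. The system $\Sigma^{(j+1)}$ is controllable.**

**EC3. The configuration $x$ is balanced.**

By EC2, $S_x$ is transitive on $W$. All three conditions hold for $-\Sigma$ as well, and $\check\mu$ is balanced whenever $\mu$ is.

For a balanced walk $\mu$, let $g_1,g_2,\dots$ be independent with law $\mu$, and put $g^{(t)}=g_t\circ\dots\circ g_1$. Expectation is denoted by $\mathbb E$.

**Lemma 5.** *Let $j\ge1$ and let $\mu$ be a balanced walk. For all sufficiently large $m$,*
$$\mathbb E\log|D_{x_i}g^{(m)}v|\ge2\qquad\text{for all } i\le j \text{ and all unit vectors } v\in T_{x_i}M.\tag{7}$$

*Proof.* After relabeling, it is enough to treat $i=1$. By density and Lemma 2, a subspace of $T_{x_1}M$, or a measure on its projective space, is $\Gamma$-invariant as soon as it is invariant under the derivatives of the atoms of $\mu$. For a $\Gamma$-invariant subspace $E\ne0$, consider the top Lyapunov exponent
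$$\lambda(E)=\lim_{t\to\infty}\tfrac1t\,\mathbb E\log\|D_{x_1}g^{(t)}|_E\|.$$

We first prove that $\lambda(E)>0$. Suppose that $\lambda(E)\le0$, and take the filtration from Lemma 4. The top exponent on $E_i/E_{i-1}$ is at most $i\lambda(E)\le0$. So the mean of $\log|\det|$ on each quotient is nonpositive. By (6) these means add up to zero, hence each is zero. Thus the Lyapunov exponents on $E$ are nonpositive and have sum zero, so they all vanish.

Furstenberg's theorem says that when all exponents of an i.i.d. matrix product coincide, and $\log\|A^{\pm1}\|$ is integrable, almost all the matrices $A$ preserve a common probability measure on the projective space ([F], see also [V, Chapter 7]). We obtain a $\Gamma$-invariant measure $\eta$ on $\mathbb P(E)$.

Choose a subspace $E'\subset E$ of the least dimension such that $\eta(\mathbb P(E'))>0$. Its distinct images under $\Gamma$ have equal masses and intersect in null sets, so there are finitely many of them. The stabilizer of $E'$ therefore has finite index in $\Gamma$. It preserves the restriction of $\eta$ to $\mathbb P(E')$, which gives zero mass to all proper projective subspaces. By Furstenberg's lemma [Z, Section 3.2], a group preserving such a measure is relatively compact in $PGL(E')$. So the stabilizer preserves a conformal class on $E'$, and Lemma 4 contradicts EC1. Hence $\lambda(E)>0$.

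By the theorem of Furstenberg and Kifer [FK], there are invariant subspaces $T_{x_1}M=L_0\supset\dots\supset L_s\supsetneq L_{s+1}=0$ such that for each $v\in L_i\setminus L_{i+1}$, almost surely,
$$\tfrac1t\log|D_{x_1}g^{(t)}v|\to\lambda(L_i).$$
All these limits are positive. By Birkhoff's theorem, every $\mu$-stationary measure on $\mathbb P(T_{x_1}M)$ gives a positive integral to the continuous function
$$\Phi([v])=\sum_g\mu(g)\log\frac{|D_{x_1}g\,v|}{|v|}.$$

Suppose that (7) fails for unit vectors $v_l$ and times $m_l\to\infty$. Average the laws of $[D_{x_1}g^{(t)}v_l]$ over $0\le t<m_l$. The integral of $\Phi$ against this average is less than $2/m_l$. A weak limit is a stationary measure with nonpositive integral of $\Phi$, a contradiction. The Lemma is proved.

**Lemma 6.** *For every balanced walk $\mu$ there is an ergodic $\mu$-stationary measure $\nu$ on $M$, with full support and $\nu(W)=1$, such that*
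$$\int\varphi\,d\nu\le0,\qquad\text{where }\ \varphi(y)=\sum_g\mu(g)\,J(g,y).\tag{8}$$

*Proof.* Let $\nu_t$ be the law of $g^{(t)}y$, where $y$ is distributed by the volume, independently of the $g_i$. Let $\nu'$ be a weak limit of the averages $\frac1N\sum_{t<N}\nu_t$ as $N\to\infty$. It is stationary.

By Jensen's inequality, $\int J(g,y)\,dy\le\log\int e^{J(g,y)}dy=0$ for every diffeomorphism $g$. Therefore
$$\sum_{t<N}\int\varphi\,d\nu_t=\mathbb E\int J(g^{(N)},y)\,dy\le0.$$
The function $\varphi$ is continuous, so $\int\varphi\,d\nu'\le0$.

Next we show that $\nu'(W)>0$. We may assume $j\ge1$. On $W$ consider the nonnegative integrable function
$$\psi(y)=\log\frac{\operatorname{diam}M}{\operatorname{dist}(y,\{x_1,\dots,x_j\})}.$$
For $g\in S_x$ we have $|\psi(gy)-\psi(y)|\le\ell(g)$. If $y\to x_i$ with limiting unit direction $v$, then $\psi(gy)-\psi(y)\to-\log|D_{x_i}g\,v|$.

Take $m$ from Lemma 5. By dominated convergence and compactness of the unit spheres, there is an open neighborhood $O$ of $\{x_1,\dots,x_j\}$ such that
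$$\mathbb E\,\psi(g^{(m)}y)-\psi(y)\le-1\qquad\text{for }y\in O\cap W.$$
On all of $W$ this difference is at most $C=m\,\mathbb E\,\ell(g_1)$. All the integrals $\int\psi\,d\nu_t$ are finite, and
$$\int\psi\,d\nu_{t+m}\le\int\psi\,d\nu_t-1+(C+1)\,\nu_t(M\setminus O).$$
Summing over $t<N$ and using $\psi\ge0$, we get
$$\liminf_{N\to\infty}\frac1N\sum_{t<N}\nu_t(M\setminus O)\ge\frac1{C+1}.$$
The set $M\setminus O$ is closed and lies in $W$, so $\nu'(W)>0$.

Since $W$ is invariant, the normalized restriction of $\nu'$ to $W$ is stationary. It satisfies (8), because $\varphi(x_i)=0$ by (6). Hence one of its ergodic components $\nu$, carried by $W$, satisfies (8). The support of $\nu$ meets $W$ and is mapped into itself by $S_x$. As $S_x$ is transitive on $W$, the support is $M$. The Lemma is proved.

**Lemma 7.** *For every $y_0\in W$ the configuration $(x,y_0)$ is balanced.*

*Proof.* Suppose not. Then there are $c\in\mathbb R^j$ and $\kappa\in\mathbb R$ such that the cocycle
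$$\alpha(g,y)=\langle c,J_x(g)\rangle+\kappa J(g,y),\qquad g\in S_x,\ y\in W,$$
satisfies $\alpha(g,y_0)\ge0$ for all $g\in S_{(x,y_0)}$, and $\alpha(h,y_0)>0$ for some $h\in S_{(x,y_0)}$. Replacing $\Sigma,c,\kappa,h$ by $-\Sigma,-c,-\kappa,h^{-1}$ if necessary, we may assume $\kappa\ge0$.

Apply normal controllability to $\Sigma^{(j+1)}$ and to its reverse at the point $(x,y_0)$. We get a neighborhood $B\subset W$ of $y_0$ such that for each $y\in B$ there are $a_y,b_y\in S_x$ with
$$a_yy_0=y,\qquad b_yy=y_0,$$
and with $\ell(a_y),\ell(b_y)$ bounded independently of $y$. If $g\in S_x$ and $y,gy\in B$, then $b_{gy}\,g\,a_y$ fixes $(x,y_0)$. So there is a constant $K\geq 0$ such that
$$\alpha(g,y)\ge-K\qquad\text{whenever } g\in S_x\text{ and } y,gy\in B.\tag{9}$$
Replace $h$ by a power, so that $\alpha(h,y_0)>K+1$. Choose an open set $B'$ with $y_0\in B'\subset B$, such that $hB'\subset B$ and $\alpha(h,\cdot)>K+1$ on $B'$.

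Take a balanced walk $\mu$ with the atom $h$, and the measure $\nu$ from Lemma 6. Let $\xi_0$ have law $\nu$, independently of the $g_i$, and put $\xi_t=g^{(t)}\xi_0$. The process $(g_{t+1},\xi_t)$ is stationary and ergodic. By Birkhoff's theorem, (6) and (8), almost surely
$$\lim_{t\to\infty}\tfrac1t\,\alpha(g^{(t)},\xi_0)=\kappa\int\varphi\,d\nu\le0.\tag{10}$$

On the other hand, the times $t$ at which $\xi_t\in B'$ and $g_{t+1}=h$ have frequency $\mu(h)\nu(B')>0$. Let $t<t'$ be two consecutive such times. The step from $t$ to $t+1$ adds more than $K+1$ to the cocycle. Since $\xi_{t+1},\xi_{t'}\in B$, the steps from $t+1$ to $t'$ add at least $-K$, by (9). So the limit in (10) is at least $\mu(h)\nu(B')$, a contradiction. The Lemma is proved.

## 5. Finite ensembles. Arbitrary systems

**Theorem B.** *Let $\Sigma$ be a controllable system on a closed manifold $M$ of dimension at least two, and let $k\ge2$. The system $\Sigma^{(k)}$ is controllable if and only if it is accessible. In particular, it is controllable if it satisfies the LARC, and for analytic systems this condition is also necessary.*

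*Proof.* Only the sufficiency of accessibility needs proof. If $\Sigma^{(k)}$ is accessible, then $\Sigma^{(j)}$ is accessible and $G$ is transitive on $M^{(j)}$ for all $j\le k$. If $\dim\mathfrak g<\infty$, then $S=G$ by Lemma 3, and we are done. So assume EC1.

We prove by induction on $j=0,\dots,k-1$ that $\Sigma^{(j+1)}$ is controllable and that some $x\in M^{(j)}$ is balanced. For $j=0$ this is the hypothesis, and for $j=k-1$ it gives the theorem.

Suppose that the statement holds for some $j\le k-2$, so that EC1–EC3 are satisfied. Lemma 7 provides a balanced configuration in $M^{(j+1)}$. It remains to show that $\Sigma^{(j+2)}$ is controllable.

Choose a balanced walk $\mu$ on $S_x$. Lemma 6, applied to $\Sigma$ and to $-\Sigma$, gives a $\mu$-stationary and a $\check\mu$-stationary measure on $M$, both with full support. Hence Lemma 1 applies to the diagonal action of $S_x$ on $M\times M$.

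For $z,z'\in M^{(j+2)}$ put
$$\Omega=\{(y,y'):(x,y,y')\in\operatorname{int}\mathcal O^+(z)\},\qquad\Omega'=\{(y,y'):(x,y,y')\in\operatorname{int}\mathcal O^-(z')\}.$$
These sets are open in $M\times M$. They are also nonempty. Indeed, the two interiors are nonempty and are mapped into themselves by $S$ and $S^{-1}$ respectively, and each of these semigroups can bring the first $j$ points of any configuration to $x$.

The semigroup $S_x$ maps $\Omega$ into itself. By Lemmas 1 and 2, the closure of $\Omega$ is invariant under $G_x$. This group is transitive on pairs of distinct points of $W$, and such pairs are dense in $M\times M$. Therefore $\Omega$ is dense and meets $\Omega'$. So $z'$ is reachable from $z$. Theorem B is proved.

## 6. Finite ensembles. Generic systems

Consider the control-affine systems
$$\dot q=X_0(q)+u^1X_1(q)+\dots+u^dX_d(q),\qquad u\in U\subset\mathbb R^d.\tag{11}$$
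The next lemma is the $C^\infty$ form of [AS, Theorem 1]. We include a short proof by the same method.

**Lemma 8.** *For a residual set of pairs $(X,Y)$ of $C^\infty$ vector fields on $M$, the fields induced by $X$ and $Y$ satisfy the LARC on $M^{(k)}$ for every $k$.*

*Proof.* Fix $k$ and an integer $c$. Put $Z=X+cY$ and $r=2nk$. Consider the $k$-fold $r$-multijets of pairs $(Z,Y)$ with $Z\neq0$ at all $k$ points. To such a multijet assign the $nk\times(r+1)$ matrix with columns
$$\big(\operatorname{ad}_Z^iY(x_1),\dots,\operatorname{ad}_Z^iY(x_k)\big),\qquad0\le i\le r.$$
In coordinates where $Z=\partial_1$, the entries are the components of $\partial_1^iY$. So this assignment is a submersion.

The matrices of rank less than $nk$ form finitely many submanifolds, of codimension at least $r+2-nk>\dim M^{(k)}$. By the multijet transversality theorem [GG], for a residual set of pairs the rank is $nk$ at every configuration which avoids the zeros of $Z$.

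Intersect these residual sets over all $k$ and $c$, and also require that $X$ and $Y$ have no common zero, which is an open and dense condition. Each point is then a zero of $X+cY$ for at most one $c$. So a configuration of $k$ points avoids the zeros of $X+cY$ for some $c\in\{0,\dots,k\}$. The Lemma is proved.

**Theorem C.** *Let $M$ be a closed manifold of dimension at least two, and let $U\subset\mathbb R^d$ contain at least two points. For all $(X_0,\dots,X_d)$ in a residual set in the $C^\infty$ topology, the system (11) is controllable on $M$ if and only if it is controllable on $M^{(k)}$ for every $k$.*

*Proof.* Fix $u\ne u'$ in $U$. The map which sends $(X_0,\dots,X_d)$ to the right-hand sides of (11) at $u$ and $u'$ is a continuous linear surjection of Fréchet spaces, hence is open. So the preimage of the set from Lemma 8 is residual. For systems in this preimage, every $\Sigma^{(k)}$ satisfies the LARC, and Theorem B applies. Theorem C is proved.

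Controllability on a closed manifold survives small perturbations [S2]. So Theorem C applies near every controllable projected bilinear system on $S^2$. A generic small nonlinear perturbation of such a system steers any finite number of directions at once, although the bilinear system itself cannot even take three directions on a great circle to three in general position.

We end with two limits of the theorems.

**Compactness cannot be dropped.** The systems $\dot x=u$ and $\dot y=u+1$ on $\mathbb R$, with $U=\{-2,2\}$, are controllable, and their product satisfies the LARC. But $y-x$ only increases, so Theorem A fails. On $\mathbb R^n$, take all the fields $-Ax+b$ with $A$ symmetric positive semidefinite and $b\in\mathbb R^n$. This system is controllable. It generates all affine fields, so it satisfies the LARC on pairs of points. But distances never increase, so Theorem B fails.

**Tangent directions cannot be added.** Let $X$ generate the geodesic flow on the unit tangent bundle $M$ of a closed hyperbolic surface, and consider $\dot q=X+uY$ with $|u|\le\varepsilon$. For generic $Y$, the argument of Lemma 8, applied also to the first derivatives of $\operatorname{ad}_X^iY$, gives the LARC on all $M^{(k)}$ and on $\mathbb P(TM)$. The system is controllable on $M$ because $X$ preserves volume [B]. By Theorem B it is controllable on every $M^{(k)}$. For small $\varepsilon$, however, all its flows preserve an unstable cone field, so it is not controllable on $\mathbb P(TM)$. In particular, Theorem A does not extend from products to arbitrary bundles with compact fiber.
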